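# The full curse of overparametrization in adversarial training: Collapse of generalization with and without feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparametrized models can fit their training data and still predict well. Hassani and Javanmard showed that adversarial training weakens this effect for random features, when the target is linear and the sample size, dimension and width are proportional. This left open how large the damage can be, and whether more data or trained features repair it.

We show that the whole signal can be lost, and that neither remedy works in general. Consider regression with Gaussian covariates in dimension $d$, any polynomial sample size $n\gg d$, any fixed perturbation radius and a slowly vanishing ridge penalty. Suppose that the number of parameters satisfies $p\gg n$. Then adversarially trained random features and deep neural tangent kernels predict no better than a constant. This holds for every target, on clean test inputs, and even without label noise. Fully trained two-layer networks predict no better than the best function of a few linear projections. If the gradient of the target is spread over many directions, they too are no better than a constant. The threshold $p\asymp n$ is sharp up to a logarithm. The proofs rest on a law of robust generalization, valid for every isoperimetric covariate distribution.

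## 1. Introduction

Under standard training, a model with many more parameters than samples can memorize the data and still recover the signal [18, 19]. Adversarial training [17] asks the model to fit each label on a whole neighborhood of the corresponding input. In practice this kind of fitting is much less benign, a phenomenon known as robust overfitting [26]. We study the following question.

*How much of the signal does an overparametrized model keep when it is adversarially trained?*

Two lines of work give partial answers that point in opposite directions.

- Hassani and Javanmard [13] computed the limiting adversarial risk of random features regression for a linear target, with width and sample size proportional to the dimension. Numerical evaluation of their formula shows that increasing the width can increase the risk. Their features are frozen and their data are scarce, and either restriction could be responsible.
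- The law of robustness [6, 7] says that smooth interpolation of noisy labels requires about $nd$ parameters. This suggests that the problem might disappear in much larger models.

We prove that it persists at every larger width, at every polynomial sample size, and when both layers of the network are trained. The adversarial training loss tends to zero, while the test error is at least that of a trivial predictor. The only possible exception is that a fully trained network may keep the part of the signal that depends on a few directions.

Section 2 describes the results informally and Section 3 discusses earlier work. The theorems are stated in Section 4 and discussed in Section 5. Section 6 gives the architecture of the proof, which has three ingredients: (i) a transport of the covariates that turns correlation with the target into a local difference of the model; (ii) a uniform bound on such differences, smaller than the bound for function values by a factor of up to $\sqrt d$; (iii) a network that fits the data robustly with about $n/d$ neurons and total weight $O(\sqrt{n/d})$, with no logarithmic loss.

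## 2. Results and discussion: An informal overview

**Problem setting.** We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$. The law of $x$ is $\mu$, and $\mu=\mathsf N(0,I_d)$ unless stated otherwise. The target $f_*(x)=\mathbb E[y\mid x]$ is arbitrary. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a radius $\varepsilon>0$, the adversarial training loss is
$$\mathcal L(f)=\frac1n\sum_{i=1}^n\max_{|\delta|\le\varepsilon}\big(y_i-f(x_i+\delta)\big)^2 .$$
The adversarial and standard risks are
$$\mathsf{AR}(f)=\mathbb E\max_{|\delta|\le\varepsilon}\big(y-f(x+\delta)\big)^2,\qquad \mathsf{SR}(f)=\mathbb E\big(y-f(x)\big)^2 .$$
Since $\mathsf{AR}\ge\mathsf{SR}$, our lower bounds on $\mathsf{SR}$ apply to both. A *network* is a function
$$f(x)=\sum_{j=1}^N\theta_j\,\sigma(w_j\cdot x+b_j),\qquad \sigma(s)=\max(s,0)-\frac1{\sqrt{2\pi}},$$
and $W$ denotes the matrix with rows $w_j$. The activation, the loss and the scaling of $\varepsilon$ are those of [13].

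**Results and discussion.** Let $p=N$ if only $\theta$ is trained, and $p=Nd$ if both layers are trained. There are three regimes.

- If $p\ll n/\log d$, adversarial training, with the output clipped, does as well as the best bounded network of that size.
- If $n\ll p\ll nd$, the training loss can be made to vanish. Every random features model with bounded weights that achieves this is no better than a constant. The same holds for fully trained networks when $n\ge d^2$ and the target has no preferred directions.
- If $p\gg nd$, good robust fits can exist. A small penalty nevertheless selects a bad one, even at infinite width.

The mechanism is as follows. A model with small loss is nearly flat around each training point. It can achieve this by ignoring the signal and memorizing the $n$ labels. Alternatively, it can represent the signal and cancel its gradient at each training point, which amounts to memorizing $nd$ numbers. In the middle regime the second option is unavailable. In the last regime it is available but more expensive.

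## 3. Related Work

The closest work is [13], which follows the analyses of linear models in [10, 14]. These papers give exact formulas in the proportional regime, for linear targets and fixed features. Raghunathan et al. [25] gave a one-dimensional example in which a locally constant fit is more complex than an ordinary fit, so that adversarial training hurts at small sample sizes. Their intuition is a precursor of the mechanism above. Fu and Wang [11] studied a regularized surrogate of adversarial training in the kernel regime, and found that long training returns the model produced by standard training. For the ball-constrained loss studied here the outcome is very different.

The law of robustness was conjectured in [6] and proved for polynomially bounded weights in [7]. Shmalo [28] treats piecewise linear two-layer networks with arbitrary weights. These results bound a Lipschitz constant. Relating them to robust generalization is posed as a problem in [7], and [20] does so through the gap between the training loss and the noise level. Our lower bounds are at the level of the total variance and need no noise.

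Interpolation is known to inflate the adversarial risk even when the standard risk is small [12, 23]. Here the standard risk itself is lost. Peng [22] analyzes adversarial training of shallow networks in fixed dimension, and exhibits small targets for which the population objective is minimized by zero. The collapse that we prove is caused by overfitting, and it occurs even when the population minimizer is excellent. On the positive side, there are deep networks that fit robustly and still generalize [16, 27], and feature learning allows robust learning of targets that depend on a few directions [21].

Several of our tools have a history. Optimal transport was used in [2] to describe the optimal adversarial risk. Our transports come from Strassen's theorem [29] and the flow of Dacorogna and Moser [8]. Memorizing with about $n/d$ neurons by perturbing random weights goes back to Daniely [9] and to Bubeck, Eldan, Lee and Mikulincer [5], and the Hermite-weighted perturbation is taken from [5]. We need it to work on entire balls, which requires a different analysis. We also use the sampling argument of Maurey and Barron [1] and leave-one-out stability [4].

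## 4. Main results

All limits are taken as $d\to\infty$. The law of $(x,y)$ may depend on $d$.

**Assumption 1** (Asymptotic setting). The radius $\varepsilon>0$ is fixed, $\mu=\mathsf N(0,I_d)$, and $\mathbb Ey^8$ is bounded. Moreover $n/d\to\infty$, and $n\le d^K$ for some fixed $K$. We set $\kappa=1/d+d/n$.

We consider four models.

- **Random features (RF).** The rows $w_j$ are independent and uniform on the unit sphere, $b=0$, and only $\theta$ is trained. Here $p=N$.
- **Fully trained networks (FT).** All of $\theta,W,b$ are trained, subject to $|w_j|\le1$. Here $p=Nd$.
- **Spectrally normalized networks (SN).** This is FT with the further constraint $\|W\|^2\le N/R$. The sequence $R\to\infty$ may grow arbitrarily slowly, and satisfies $R(\kappa+N^{-1}\log d)\to0$.
- **Kernel regression (KR).** The model is the reproducing kernel Hilbert space of $\mathsf K(x,z)=d^{-1}|x||z|\,\varrho(\hat x\cdot\hat z)$, where $\hat x=x/|x|$. The function $\varrho(s)=\sum_m\varrho_ms^m$ is fixed and not a polynomial, with $\varrho_m\ge0$ and $\varrho(1)<\infty$. Here $p=\infty$. The neural tangent kernels of bias-free ReLU networks of every fixed depth have this form [3].

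Put $\Omega(f)=(p/n)|\theta|^2$ for networks and $\Omega(f)=\|f\|_{\mathsf K}^2/n$ for KR. The estimator is
$$\hat f\in\arg\min_f\ \mathcal L(f)+\lambda\,\Omega(f).\tag{4.1}$$
For RF and KR, $\lambda$ is the usual ridge parameter added to the kernel matrix. For FT and SN, $\hat f$ may be any network whose objective is within $\lambda$ of the infimum.

**Assumption 2** (Overparametrization and weak regularization). We have $p/n\to\infty$ and $\lambda\to0$, with $\lambda\ge c\,(n/p+\kappa)$ for some fixed $c>0$.

The benchmark is the best predictor that uses only $r$ directions:
$$\mathsf{SR}^*_r=\inf_{\dim U\le r}\mathbb E\big(y-\mathbb E[y\mid P_Ux]\big)^2,$$
where $P_U$ is the orthogonal projection onto the subspace $U$. Thus $\mathsf{SR}_0^*=\operatorname{Var}(y)$. If $f_*$ has a square-integrable weak gradient, we let $\Gamma_*=\mathbb E[\nabla f_*\nabla f_*^{\mathsf T}]$.

**Theorem 4.1.** *Under Assumptions 1 and 2 the following hold.*

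*(a) In all four models, $\mathcal L(\hat f)\to0$ in probability.*

*(b) In RF, KR and SN, for every target,*
$$\mathsf{SR}(\hat f)\ge\operatorname{Var}(y)-o_{\mathbb P}(1).$$

*(c) In FT, suppose that $\operatorname{tr}\Gamma_*$ is bounded. Then for every sequence $r\to\infty$, however slow,*
$$\mathsf{SR}(\hat f)\ge\mathsf{SR}^*_r-o_{\mathbb P}(1).$$
*If in addition $\|\Gamma_*\|\to0$, then $\mathsf{SR}(\hat f)\ge\operatorname{Var}(y)-o_{\mathbb P}(1)$.*

*(d) In RF, if $\lambda d\to\infty$, then $\mathsf{AR}(\hat f)$ and $\mathsf{SR}(\hat f)$ both equal $\mathbb Ey^2+o_{\mathbb P}(1)$, the risk of the zero predictor.*

*The bounds in (b) and (c) also hold for $\psi\circ\hat f$, for any 1-Lipschitz $\psi:\mathbb R\to\mathbb R$.*

Part (b) reflects a nonasymptotic law that involves neither a penalty nor Gaussian data. Let $A^\varepsilon$ be the closed $\varepsilon$-neighborhood of a set $A$. We say that $\mu$ has *expansion* $h\in(0,1]$ if
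$$\mu(A^\varepsilon)\ge\mu(A)+h\min\{\mu(A),1-\mu(A)\}\quad\text{for all closed }A.\tag{4.2}$$
The standard Gaussian has expansion depending only on $\varepsilon$ (Lemma E.1). For a feature map $\phi$ with values in a Hilbert space, define
$$\omega(\phi)^2=\mathbb E\sup_{|\delta|\le\varepsilon}|\phi(x+\delta)-\phi(x)|^2 .$$

**Theorem 4.2** (A law of robust generalization). *Let $n,d$ be arbitrary, let $|y|\le1$, and let $\mu$ be any distribution with expansion $h$. With probability at least $1-\eta$, every network of every width satisfies*
$$\mathsf{SR}(f)\ge\operatorname{Var}(y)-\frac Ch\Big(\sqrt{\mathcal L(f)}+\frac\varepsilon\eta\sqrt{\frac dn}\,|\theta|\,\|W\|\Big).$$
*For any fixed feature map $\phi$, with probability at least $1-\eta$, every $f=\langle\theta,\phi\rangle$ satisfies*
$$\mathsf{SR}(f)\ge\operatorname{Var}(y)-\frac Ch\Big(\sqrt{\mathcal L(f)}+\frac{\omega(\phi)\,|\theta|}{\eta\sqrt n}\Big).$$
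*Here $C$ is an absolute constant.*

In the middle regime the failure does not depend on how the robust fit is selected.

**Corollary 4.3.** *Let Assumption 1 hold, with $p/n\to\infty$ and $p/(nd)\to0$, and fix $C_0>0$. Consider RF with any target, or FT with $n\ge d^2$ and $\|\Gamma_*\|=O(1/d)$. Then $\inf_{|\theta|\le C_0}\mathcal L(f)=o_{\mathbb P}(1)$. Every estimator $f$ with $|\theta|\le C_0$ and $\mathcal L(f)=o_{\mathbb P}(1)$ satisfies $\mathsf{SR}(f)\ge\operatorname{Var}(y)-o_{\mathbb P}(1)$.*

The next proposition treats the two ends of this window. Let $[s]_M$ denote $s$ clipped to $[-M,M]$. Note that Theorem 4.1(b) and (c) apply to $[\hat f]_M$.

**Proposition 4.4.** *Let Assumption 1 hold.*

*(a) In RF, SN or FT, suppose that $p\log d/n\to0$ and $1/d\le\lambda\to0$. If $M\to\infty$ slowly enough, then for every fixed $C_0$,*
$$\mathbb E\,\mathsf{AR}([\hat f]_M)\le\mathbb E\inf_{f:\,|\theta|\le C_0}\mathsf{AR}(f)+o(1),$$
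*where the infimum is over the same model.*

*(b) In RF, suppose that $p/(nd)\to\infty$, and let $\beta\in\mathbb R^d$ have bounded norm. There is a model $f$ with $|\theta|=o_{\mathbb P}(1)$ and $\mathcal L(f)=o_{\mathbb P}(1)$ whose standard and adversarial risks are within $o_{\mathbb P}(1)$ of those of $x\mapsto\beta\cdot x$.*

## 5. Discussion

### 5.1. A two-layer teacher

Take noiseless labels
$$y=\frac1{\sqrt d}\sum_{l=1}^d\big(\sigma(e_l\cdot x)+\sigma(-e_l\cdot x)\big),$$
where $e_1,\dots,e_d$ is the standard basis. This target is a 1-Lipschitz network with $2d$ neurons and $|\theta|^2=2$. It has $\Gamma_*=I_d/d$ and $\operatorname{Var}(y)=1-2/\pi$. Train both layers with $n=d^{10}$ and $\lambda=1/\log d$, and clip the output as in Proposition 4.4(a).

If $2d\le N\ll d^9/\log d$, the expected adversarial risk is at most $\varepsilon^2+o(1)$. If $N\ge d^9\log d$, even the standard risk is at least $1-2/\pi-o_{\mathbb P}(1)$. For small $\varepsilon$, a polylogarithmic increase in width therefore takes the estimator from nearly perfect to useless.

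### 5.2. Other forms of regularization

The proofs of Theorem 4.1(b) and (c) use only a small loss and a norm bound. They therefore cover two common variants.

*Weight decay.* Use the unshifted ReLU, drop the constraint on $W$, and take the penalty $\frac\lambda2\sqrt{d/n}\,(|\theta|^2+\sum_j|w_j|^2)$. The shift plays no role in Appendices B and C.3. After its neurons are rescaled, the network constructed there has penalty $O_{\mathbb P}(\lambda)$. Hence a minimizer has $\mathcal L=O_{\mathbb P}(\lambda)$ and $\sum_j|\theta_j||w_j|=O_{\mathbb P}(\sqrt{n/d})$, and part (c) holds.

*Gradient flow.* In RF, let $\theta_t$ be the subgradient flow of the unpenalized loss, started at zero. By convexity, for every $\theta^\circ$,
$$2t\,\mathcal L(\theta_t)+|\theta_t-\theta^\circ|^2\le2t\,\mathcal L(\theta^\circ)+|\theta^\circ|^2 .$$
Taking $\theta^\circ$ from Proposition 6.3 shows that parts (a) and (b) hold at time $t=n/(\lambda N)$.

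### 5.3. What is not proved

Theorem 4.1 needs a lower bound on $\lambda$, and Corollary 4.3 needs a bound on $|\theta|$. We do not treat minimizers with no control on the weights. For FT we do not decide whether the few exceptional directions are in fact learned, so a linear target is covered only in RF, KR and SN. Classification losses, trained networks of depth three or more, and the training dynamics of FT remain open.

## 6. Architecture of the proof

**Notation.** Constants $C$ may change from line to line. Under Assumption 1 they may depend on $\varepsilon$, $K$ and the assumed moment bounds, but not on $d,n,N$. The constants in Proposition 6.2 are absolute. For tensors, $|\cdot|$ is the Frobenius norm, and $\|\cdot\|_q$ is the $L^q$ norm. We write $H_m$ for the Hermite polynomial of degree $m$ with unit Gaussian norm. Thus $\mathbb E[H_m(u\cdot x)H_m(u'\cdot x)]=(u\cdot u')^m$ for unit vectors $u,u'$.

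A *displacement* is a random vector $v$, jointly distributed with $x$, such that $|v|\le\varepsilon$. We put
$$D_v(f)=\mathbb E|f(x+v)-f(x)| .$$

### 6.1. Detecting the signal by a small transport

A predictor that is correlated with the target must change along one fixed displacement. For smooth targets this displacement can be spread over many directions. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma_*$.

**Proposition 6.1.** *Each statement below holds with a single displacement $v$, simultaneously for all $f$.*

*(a) In the setting of Theorem 4.2, $\mathsf{SR}(f)\ge\operatorname{Var}(y)-(4/h)D_v(f)$.*

*(b) Under Assumption 1, for each $\eta>0$, $\mathsf{SR}(f)\ge\operatorname{Var}(y)-\eta-C_\eta D_v(f)$.*

*(c) If also $\operatorname{tr}\Gamma_*$ is bounded, then for each $\eta>0$ and $0\le r<d$,*
$$\mathsf{SR}(f)\ge\mathsf{SR}_r^*-\eta-C_\eta D_v(f)\qquad\text{and}\qquad\|\mathbb Evv^{\mathsf T}\|\le C_\eta\gamma_{r+1}.$$

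*The constant $C_\eta$ does not depend on $d$ or $r$.*

The proof is in Appendix A.

### 6.2. Uniform convergence of local differences

Flatness along $v$ transfers from the training set to the population, even for classes that can memorize the labels.

**Proposition 6.2.** *Let $\mu$ be arbitrary and let $v$ be a displacement. There are random variables $Z_1,Z_2\ge0$ with $\mathbb EZ_1,\mathbb EZ_2\le C$ such that all networks satisfy*
$$D_v(f)\le2\sqrt{\mathcal L(f)}+Z_1\,\varepsilon\sqrt{d/n}\;|\theta|\,\|W\|,\tag{6.1}$$
$$D_v(f)\le2\sqrt{\mathcal L(f)}+Z_2\sqrt{d/n}\,\Big(\|\mathbb Evv^{\mathsf T}\|+\frac{\varepsilon^2}{\sqrt n}\Big)^{1/2}\sum_j|\theta_j||w_j|.\tag{6.2}$$
*For a fixed feature map $\phi$, there is $Z_3\ge0$ with $\mathbb EZ_3\le C$ such that all $f=\langle\theta,\phi\rangle$ satisfy*
$$D_v(f)\le2\sqrt{\mathcal L(f)}+Z_3\,\omega(\phi)|\theta|/\sqrt n .\tag{6.3}$$

The proof is in Appendix B. Theorem 4.2 follows from Propositions 6.1(a) and 6.2 and Markov's inequality.

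### 6.3. Robust memorization with small weights

**Proposition 6.3.** *Under Assumption 1, each of the four models contains, with probability tending to one, a function $f^\circ$ with*
$$\Omega(f^\circ)=O_{\mathbb P}(1),\qquad\mathcal L(f^\circ)=O_{\mathbb P}(n/p+\kappa).$$

The proof is in Appendix C. Because there is no logarithm here, $r$ and $R$ may diverge arbitrarily slowly in Theorem 4.1.

### 6.4. Putting the steps together

Comparing $\hat f$ with $f^\circ$ in (4.1) and using Assumption 2 gives
$$\mathcal L(\hat f)=O_{\mathbb P}(\lambda),\qquad\Omega(\hat f)=O_{\mathbb P}(1).\tag{6.4}$$
This proves Theorem 4.1(a).

For part (b), fix $\eta>0$ and take $v$ from Proposition 6.1(b). It suffices to show that $D_v(\hat f)=o_{\mathbb P}(1)$ and then let $\eta\to0$.

- In SN, $|\hat\theta|\,\|\hat W\|=O_{\mathbb P}(\sqrt{n/(dR)})$. The last term of (6.1) is therefore $O_{\mathbb P}(R^{-1/2})$.
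- In RF, condition on $W$ and take $\phi(x)=\sigma(Wx)$. Then $\omega(\phi)^2\le\varepsilon^2\|W\|^2=O_{\mathbb P}(1+N/d)$. The last term of (6.3) is $O_{\mathbb P}(d^{-1/2})$.
- In KR, $\|\hat f\|_{\mathsf K}=O_{\mathbb P}(\sqrt n)$, so we only need $\omega(\phi)\to0$. We have
$$|\phi(z)-\phi(x)|^2=\frac{\varrho(1)(|z|-|x|)^2}{d}+\frac{2|x||z|}{d}\big(\varrho(1)-\varrho(\hat x\cdot\hat z)\big).$$
If $|z-x|\le\varepsilon$, then $|\hat z-\hat x|\le2\varepsilon/|x|$, which tends to zero in probability. Since $\varrho$ is continuous on $[-1,1]$ and $|x|^2/d$ is bounded in $L^2$, we get $\omega(\phi)\to0$.

For part (c), we may assume $r<d$. Take $v$ from Proposition 6.1(c). By (6.4),
$$\sum_j|\hat\theta_j||\hat w_j|\le\sqrt N|\hat\theta|=O_{\mathbb P}(\sqrt{n/d}).$$
The last term of (6.2) is then $O_{\mathbb P}\big((\gamma_{r+1}+n^{-1/2})^{1/2}\big)$. It vanishes because $\gamma_{r+1}\le\operatorname{tr}\Gamma_*/(r+1)$. If $\|\Gamma_*\|\to0$, the same argument works with $r=0$. The claim about $\psi$ follows from $D_v(\psi\circ f)\le D_v(f)$.

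For Corollary 4.3, Proposition 6.3 gives $|\theta^\circ|^2=O_{\mathbb P}(n/p)$, which proves the first claim. If $|\theta|\le C_0$, the last term of (6.3) in RF is $O_{\mathbb P}(\sqrt{p/(nd)})$. So is the last term of (6.2) in FT, with $r=0$. This proves the second claim.

Theorem 4.1(d) and Proposition 4.4 are proved in Appendix D.

# Supplementary Material

Appendices A–D follow the four steps of Section 6. The standard facts (F1)–(F6) are stated in Appendix E.

## Appendix A. Proofs of step 1: Detecting the signal by a small transport

### A.1. From transport to risk

Let $\dim U\le r$ and $g=f_*-\mathbb E[f_*\mid P_Ux]$. Suppose that $\tilde g$ is bounded, $t>0$, and $v$ is a displacement such that $x+v$ has law $(1+t\tilde g)\mu$. Put $\Delta=\|g-\tilde g\|_2$.

We may assume $f\in L^2(\mu)$, since otherwise $\mathsf{SR}(f)=\infty$. Then
$$t\langle f,\tilde g\rangle=\mathbb E[f(x+v)-f(x)]\le D_v(f).$$
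Since $\langle f_*-g,g\rangle=0$,
$$\|f_*-f\|_2^2\ge2\langle f_*-f,\tilde g\rangle-\|\tilde g\|_2^2=\|g\|_2^2-\Delta^2+2\langle f_*-g,\tilde g-g\rangle-2\langle f,\tilde g\rangle .$$
Add $\mathsf{SR}(f_*)$ to both sides, and note that $\mathsf{SR}(f_*)+\|g\|_2^2=\mathbb E(y-\mathbb E[y\mid P_Ux])^2$. This gives
$$\mathsf{SR}(f)\ge\mathsf{SR}_r^*-\Delta^2-2\Delta\|y\|_2-\frac2tD_v(f).\tag{A.1}$$

### A.2. Proof of Proposition 6.1(a) and (b)

Suppose that $\mathbb E\tilde g=0$ and $|\tilde g|\le2M$, and put $t=h/(2M)$. The probability measure $\nu=(1+t\tilde g)\mu$ satisfies
$$\nu(A)-\mu(A)=t\int_A\tilde g\,d\mu=-t\int_{A^c}\tilde g\,d\mu\le h\min\{\mu(A),1-\mu(A)\}.$$
By (4.2), $\nu(A)\le\mu(A^\varepsilon)$ for all closed $A$. Strassen's theorem (F1) then provides a displacement with $x+v\sim\nu$.

Now apply (A.1) with $U=\{0\}$. For (a), take $\tilde g=g$ and $M=1$. For (b), take $\tilde g=[f_*]_M-\mathbb E[f_*]_M$. Then $\Delta^2\le\mathbb Ey^4/M^2$, and it suffices to choose $M$ large. $\square$

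### A.3. Proof of Proposition 6.1(c)

Let $U$ be spanned by the top $r$ eigenvectors of $\Gamma_*$. Expand $f_*$ in Hermite polynomials, in coordinates adapted to $U\oplus U^\perp$. Then $g$ consists of the terms of positive degree in the $U^\perp$ variables. Let $g_\ell$ be its part of total degree at most $\ell$, so that $\|g-g_\ell\|_2^2\le\operatorname{tr}\Gamma_*/\ell$.

*A vector field.* Write $g_\ell=\sum_{m=1}^\ell g^{(m)}$, where $g^{(m)}$ collects the terms of degree $m$ in the $U^\perp$ variables. Put
$$V=\sum_{m=1}^\ell\frac1mP_{U^\perp}\nabla g^{(m)} .$$
The Hermite differential equation gives $x\cdot V-\operatorname{div}V=g_\ell$. For a unit vector $e\in U^\perp$, the functions $\partial_eg^{(m)}$ are orthogonal. Their sum is the projection of $\partial_ef_*$ onto polynomials of degree less than $\ell$. Hence $\mathbb E(e\cdot V)^2\le e^{\mathsf T}\Gamma_*e$, and
$$\|\mathbb EVV^{\mathsf T}\|\le\gamma_{r+1},\qquad\mathbb E|V|^2\le\operatorname{tr}\Gamma_*.\tag{A.2}$$

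*Truncation.* Let $Q=\sum_{j=0}^\ell(|\nabla^jV|^2+|\nabla^jg_\ell|^2)$. Derivatives of order $\ell+1$ vanish, so Cauchy–Schwarz gives $|\nabla Q|\le2Q$. Every polynomial $P$ of degree at most $\ell$ satisfies $\mathbb E|\nabla^jP|^2\le\ell^j\,\mathbb EP^2$. Together with (F2), this gives $\mathbb EQ^2\le C_\ell$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, with $|\chi_0'|\le2$. Put $\chi=\chi_0(Q/M)$. Then $|\nabla\chi|\le8\cdot\mathbf 1\{M\le Q\le2M\}$. Define
$$\tilde V=\chi V,\qquad\tilde g=x\cdot\tilde V-\operatorname{div}\tilde V=\chi g_\ell-V\cdot\nabla\chi .$$
These satisfy
$$|\tilde V|\le\sqrt{2M},\qquad|\tilde g|\le9\sqrt{2M},\qquad\|\tilde g-g_\ell\|_2^2\le81\,\mathbb E[Q\mathbf 1\{Q\ge M\}]\le\frac{81C_\ell}{M}.$$
Choose $\ell$ and then $M$, independently of $d$ and $r$, so that $\Delta^2+2\Delta\|y\|_2\le\eta$.

*The flow.* Let $t=\min(1,\varepsilon)/(18\sqrt{2M})$. For $0\le s\le t$, the function $\rho_s=1+s\tilde g$ is at least $1/2$. The field $\tilde V/\rho_s$ is smooth and bounded by $2\sqrt{2M}$, so it generates a flow of diffeomorphisms $T_s$. Identifying $\mu$ with its density, we have
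$$\partial_s(\rho_s\mu)+\operatorname{div}\Big(\rho_s\mu\,\frac{\tilde V}{\rho_s}\Big)=\tilde g\mu+\operatorname{div}(\mu\tilde V)=0 .$$
By Liouville's formula, $T_s(x)$ has law $\rho_s\mu$. Put $v=T_t(x)-x$. Then $|v|\le2t\sqrt{2M}\le\varepsilon$. For every unit vector $e$, Cauchy–Schwarz and (A.2) give
$$\mathbb E(e\cdot v)^2\le t\int_0^t\!\!\int\frac{(e\cdot\tilde V)^2}{\rho_s^2}\,\rho_s\,d\mu\,ds\le2t^2\gamma_{r+1}.$$
Inequality (A.1) completes the proof. $\square$

## Appendix B. Proofs of step 2: Uniform convergence of local differences

Attach to each $x_i$ a vector $v_i$, so that the pairs $(x_i,v_i)$ are independent copies of $(x,v)$. Put $\Sigma_n=n^{-1}\sum_iv_iv_i^{\mathsf T}$, and let $s_1,\dots,s_n$ be independent random signs.

**Lemma B.1.** *Conditionally on the pairs $(x_i,v_i)$,*
$$\mathbb E_s\sup_{w^{\mathsf T}\Sigma_nw\le1,\ b\in\mathbb R}\Big|\frac1n\sum_is_i\big[\sigma(w\cdot(x_i+v_i)+b)-\sigma(w\cdot x_i+b)\big]\Big|\le C\sqrt{\frac dn}.$$

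*Proof.* The bracket equals $\int_0^1(w\cdot v_i)\,\mathbf 1\{w\cdot(x_i+\tau v_i)+b>0\}\,d\tau$, so it suffices to treat a fixed $\tau$.

Give $\mathbb R^n$ the normalized Euclidean norm. The vectors $q=(w\cdot v_i)_i$ lie in the unit ball of a subspace of dimension at most $d$. For $0<\alpha<1$, this ball has an $\alpha$-net of size at most $(3/\alpha)^d$. For each net point $q'$, the weights $q_i'^2/n$ have total mass at most one. Half-spaces have VC dimension $d+1$, so their indicators have an $\alpha$-net of size $(2/\alpha)^{Cd}$ in the $L^2$ norm with these weights [31, Theorem 8.3.18].

The products of $q$ with an indicator therefore have a $2\alpha$-net of size $(3/\alpha)^{Cd}$. Dudley's entropy integral gives the claim. $\square$

**Proof of Proposition 6.2.** Write $\Delta_if=f(x_i+v_i)-f(x_i)$. Both points lie in the $\varepsilon$-ball around $x_i$, so $n^{-1}\sum_i|\Delta_if|\le2\sqrt{\mathcal L(f)}$. For a class $\mathcal F$ containing zero, symmetrization and contraction (F3) give
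$$\mathbb E\sup_{f\in\mathcal F}\Big(D_v(f)-\frac1n\sum_i|\Delta_if|\Big)\le4\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_is_i\Delta_if\Big|.\tag{B.1}$$
The expression in the left supremum is positively homogeneous in $\theta$. It therefore suffices to bound the right side over three unit balls.

Differences of a neuron are positively homogeneous in $(w,b)$. Hence, for a network, $|n^{-1}\sum_is_i\Delta_if|$ is at most the supremum in Lemma B.1 multiplied by
$$S(f)=\sum_j|\theta_j|\,(w_j^{\mathsf T}\Sigma_nw_j)^{1/2}.$$
First, $S(f)\le|\theta|(\operatorname{tr}W\Sigma_nW^{\mathsf T})^{1/2}\le\varepsilon|\theta|\|W\|$. Taking $\mathcal F=\{|\theta|\|W\|\le1\}$ gives (6.1).

Second, $S(f)\le\|\Sigma_n\|^{1/2}\sum_j|\theta_j||w_j|$. Computing the variance of $\Sigma_n$ in Frobenius norm gives $\mathbb E\|\Sigma_n\|\le\|\mathbb Evv^{\mathsf T}\|+\varepsilon^2/\sqrt n$. Taking $\mathcal F=\{\sum_j|\theta_j||w_j|\le1\}$ gives (6.2).

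Finally, for $\mathcal F=\{\langle\theta,\phi\rangle:|\theta|\le1\}$, the right side of (B.1) equals $4\,\mathbb E|n^{-1}\sum_is_i\Delta_i\phi|\le4\omega(\phi)/\sqrt n$. This gives (6.3). $\square$

## Appendix C. Proofs of step 3: Robust memorization with small weights

We construct a network of infinite width and then sample its neurons.

### C.1. Sampling neurons

**Lemma C.1.** *Let $(\alpha,w,b)$ be random with $|w|\le1$, and let $F(z)=\mathbb E[\alpha\,\sigma(w\cdot z+b)]$. Form $f^\circ(z)=N^{-1}\sum_j\alpha_j\sigma(w_j\cdot z+b_j)$ from $N$ independent copies. Then for every $x$,*
$$\mathbb E\max_{|\delta|\le\varepsilon}(f^\circ-F)^2(x+\delta)\le\frac CN\,\mathbb E\big[\alpha^2(1+(w\cdot x)^2+b^2)\big].$$

*Proof.* Symmetrize with random signs $s_j$. The value at $\delta=0$ contributes at most $CN^{-1}\mathbb E[\alpha^2\sigma(w\cdot x+b)^2]$. The increment of the $j$th summand is a 1-Lipschitz function of $\alpha_jw_j\cdot\delta$ that vanishes at zero. By (F3), the increments contribute at most $C\varepsilon^2\,\mathbb E|N^{-1}\sum_js_j\alpha_jw_j|^2\le C\,\mathbb E\alpha^2/N$. $\square$

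We apply the lemma conditionally on the data. By (F6), $\|n^{-1}\sum_ix_ix_i^{\mathsf T}\|=O_{\mathbb P}(1)$. Averaging over the training points gives
$$\mathcal L(f^\circ)\le2\mathcal L(F)+O_{\mathbb P}\Big(\frac{\mathbb E[\alpha^2(1+b^2)]}N\Big),\qquad|\theta^\circ|^2=O_{\mathbb P}\Big(\frac{\mathbb E\alpha^2}N\Big).\tag{C.1}$$

### C.2. Proof of Proposition 6.3 for RF and KR

Fix an integer $k\ge3K+4$ and a vector $\beta$ of bounded norm. Here we only need $\beta=0$; the general case is used in Appendix D.3. Define
$$T=\sum_i(y_i\hat x_i-\sqrt d\,\beta)\otimes\hat x_i^{\otimes(k-1)},$$
$$F_T(z)=\frac{|z|}{\sqrt d}\langle T,\hat z^{\otimes k}\rangle=\sum_i\Big(y_i\frac{\hat x_i\cdot z}{\sqrt d}-\beta\cdot z\Big)(\hat x_i\cdot\hat z)^{k-1},$$
and $F(z)=\beta\cdot z+F_T(z)$.

With probability tending to one, $\sqrt d/2\le|x_i|\le2\sqrt d$ and $|\hat x_i\cdot\hat x_l|\le d^{-1/3}$ for all $i\ne l$. Since $nd^{-(k-1)/3}\le1/d$, on this event
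$$|T|^2\le2\sum_i|y_i\hat x_i-\sqrt d\beta|^2=O_{\mathbb P}(n+nd|\beta|^2).$$
Suppose that $|z-x_i|\le\varepsilon$. Then $|\hat x_l\cdot\hat z|\le2d^{-1/3}$ for $l\ne i$ and large $d$. The terms with $l\ne i$ therefore sum to $O_{\mathbb P}(d^{-1/2})$, uniformly in $i$ and $z$. Also $\hat x_i\cdot\hat z=1-O(1/d)$. Hence
$$|F(z)-y_i|\le C|y_i|\Big(\Big|\frac{|x_i|}{\sqrt d}-1\Big|+\frac1{\sqrt d}\Big)+O_{\mathbb P}(d^{-1/2}),$$
and so $\mathcal L(F)=O_{\mathbb P}(1/d)$.

For a fresh point $x$ and $|z-x|\le\varepsilon$, we have $|\hat x_i\cdot\hat z|\le|\hat x_i\cdot\hat x|+2\varepsilon/|x|$. The right side is $O(d^{-1/2})$ in every fixed $L^q$. The triangle and Hölder inequalities give
$$\mathbb E_x\max_{|\delta|\le\varepsilon}F_T(x+\delta)^2=O_{\mathbb P}(1/d).\tag{C.2}$$

*KR.* Choose $k$ with $\varrho_k>0$ and take $\beta=0$. The kernel has the feature map $z\mapsto d^{-1/2}|z|\,(\sqrt{\varrho_m}\,\hat z^{\otimes m})_m$. Hence $\|F\|_{\mathsf K}^2\le|T|^2/\varrho_k=O_{\mathbb P}(n)$, and we take $f^\circ=F$.

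*RF.* Choose $k$ even, so that the $k$th Hermite coefficient $\nu_k$ of the ReLU is nonzero. Let $G\sim\mathsf N(0,I_d)$. Let $P_T(G)$ be the element of the $k$th Wiener chaos with $\mathbb E[P_T(G)H_k(e\cdot G)]=\langle T,e^{\otimes k}\rangle$ for all unit vectors $e$. It satisfies $\mathbb EP_T^2\le|T|^2$. Put
$$w=\frac G{|G|},\qquad b=0,\qquad\alpha=|G|\Big(\frac{P_T(G)}{\nu_k\sqrt d}+2\beta\cdot G\Big).$$
Then $\mathbb E[\alpha\max(w\cdot z,0)]=F(z)$. The shift in $\sigma$ subtracts the Gaussian mean, so $\mathbb E[\alpha\,\sigma(w\cdot z)]=F(z)-\mathbb E_xF_T(x)$. By (C.2), this constant is $O_{\mathbb P}(d^{-1/2})$. By (F2), $\mathbb E\alpha^2\le C(|T|^2+d|\beta|^2)$.

The given rows of $W$ serve as the copies of $w$, once we attach independent radii to them. Thus (C.1) yields
$$|\theta^\circ|^2=O_{\mathbb P}\Big(\frac{n+nd|\beta|^2}N\Big),\qquad\mathcal L(f^\circ)=O_{\mathbb P}\Big(\frac1d+\frac{n+nd|\beta|^2}N\Big).\tag{C.3}$$
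Taking $\beta=0$ finishes the proof. $\square$

### C.3. Proof of Proposition 6.3 for FT and SN

Fix a multiple $k$ of 4 with $k\ge2K+2$, and write $H=H_k$. Let $u,u'$ be independent and uniform on the unit sphere, so that $\mathbb E|u\cdot u'|^m\le C_md^{-m/2}$. Let $t\in(0,1]$ be a small constant, chosen below. For $I\subseteq[n]$ define
$$a_j(u)=\frac{t\,y_jH(u\cdot x_j)\,x_j}{\sqrt{nd}},\qquad\xi_I(u)=u+\sum_{j\in I}a_j(u).$$
Put $q(x)=(\mathbb E_uH(u\cdot x)^2)^{1/2}$. By Jensen's inequality, each moment of $q(x)$ is bounded uniformly in $d$. The constants in the next two lemmas do not depend on $t$.

**Lemma C.2.** *Let $B_I=\|\mathbb E_u\,\xi_I\xi_I^{\mathsf T}\|$. Then $\mathbb EB_I\le C\kappa$ and $\mathbb E\,\mathbb E_u|\xi_I-u|^2\le Ct^2$.*

*Proof.* With $Q_{jl}=\mathbb E_u[H(u\cdot x_j)H(u\cdot x_l)]$,
$$\mathbb E_u(\xi_I-u)(\xi_I-u)^{\mathsf T}=\frac{t^2}{nd}\sum_{j,l\in I}y_jy_lQ_{jl}\,x_jx_l^{\mathsf T}.$$
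For $j\ne l$ we have $\mathbb EQ_{jl}^2=\mathbb E(u\cdot u')^{2k}\le Cd^{-k}$. These terms therefore have total expected nuclear norm at most $Ct^2nd^{-k/2}\le Ct^2/d$.

The terms with $j=l$ are independent. By Hölder's inequality, the mean of their sum has operator norm at most $Ct^2/d$, and hence trace at most $Ct^2$. The deviation from the mean has expected squared Frobenius norm at most $C/n$. Both claims follow, since $\mathbb Euu^{\mathsf T}=I_d/d$ and $n^{-1/2}\le\kappa$. $\square$

The next lemma controls the interference between training points. For $x\in\mathbb R^d$, write $|a|_x=|a|+|a\cdot x|$.

**Lemma C.3.** *Fix $x\in\mathbb R^d$. Let $\Phi(\xi,u)$ take values in a Hilbert space $\mathcal H$ and be twice continuously differentiable in $\xi$. Suppose that, for $m=0,1,2$, its $m$th derivative along any direction $a$ has norm at most $C|a|_x^m$. Then $G_I=\mathbb E_u\Phi(\xi_I(u),u)$ satisfies*
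$$\mathbb E\|G_I-\mathbb EG_I\|_{\mathcal H}^2\le\frac Cn\Big(1+\frac{|x|^2}d\Big)^2 .$$

*Proof.* By the Efron–Stein inequality (F4), it suffices to bound $\mathbb E\|G_I-G_{I\setminus j}\|_{\mathcal H}^2$ by $Cn^{-2}(1+|x|^2/d)^2$ for each $j\in I$. Taylor's formula gives
$$G_I-G_{I\setminus j}=\frac{t\,y_j}{\sqrt{nd}}\sum_{l=1}^d(e_l\cdot x_j)\,Y_l+\mathrm{Rem},\qquad Y_l=\mathbb E_u[A_l(u)H(u\cdot x_j)],$$
where $A_l(u)=\partial_{\xi_l}\Phi(\xi_{I\setminus j}(u),u)$. The remainder has norm at most $Cy_j^2q(x_j)^2|x_j|_x^2/(nd)$. Its second moment is therefore at most $C(d+|x|^2)^2/(nd)^2$, as required.

For the linear term, condition on the samples in $I\setminus j$, which determine the $A_l$. Then
$$\mathbb E\sum_l\|Y_l\|_{\mathcal H}^2=\sum_l\mathbb E_{u,u'}\big[\langle A_l(u),A_l(u')\rangle_{\mathcal H}\,(u\cdot u')^k\big]\le C(d+|x|^2)\,d^{-k/2}.$$
The vector $(Y_l)_l$ is a polynomial of degree $k$ in $x_j$. By (F2), the same bound holds for the $L^2$ norm of $\sum_l\|Y_l\|_{\mathcal H}^2$.

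The squared norm of the linear term is at most $y_j^2|x_j|^2(nd)^{-1}\sum_l\|Y_l\|_{\mathcal H}^2$. By Cauchy–Schwarz, its expectation is at most $Cn^{-1}(1+|x|^2/d)\,d^{1-k/2}$. Finally, $d^{1-k/2}\le1/n$. $\square$

**The construction.** Let $\zeta$ be a smooth probability density supported in $[1/2,1]$, and put
$$\Psi(s)=\int\zeta(\tau)\sin(\tau s)\,d\tau .$$
This is an entire function whose restriction to $\mathbb R$ is a Schwartz function, and $|\Psi^{(m)}|\le1$ on $\mathbb R$ for all $m$. Define
$$\Phi_\xi(z)=e^{-|\xi|^2}\Psi(\xi\cdot z),\qquad\Lambda(\xi,u)=e^{-|\xi|^2}\,\mathbb E_x[\Psi'(\xi\cdot x)H(u\cdot x)].$$
The function $\Lambda$ satisfies the hypothesis of Lemma C.3 with $\mathcal H=\mathbb R$ and base point $0$. Since 4 divides $k$,
$$\Lambda(u,u)=\frac1{e\sqrt{k!}}\int\zeta(\tau)\,\tau^{k+1}e^{-\tau^2/2}\,d\tau=:c_0>0 .$$
By Lemma C.2, $c_*:=\mathbb E\,\mathbb E_u\Lambda(\xi_{[n-1]}(u),u)\ge c_0-Ct$. Fix $t$ so that $c_*\ge c_0/2$. Our network of infinite width is
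$$F=A\,(G_{[n]}-\bar G),\qquad A=\frac{\sqrt{n/d}}{t\,c_*},\qquad G_I=\mathbb E_u\Phi_{\xi_I(u)},\qquad\bar G=\mathbb E\,G_{[n-1]}.$$

**Lemma C.4.** $\mathbb E\,\mathcal L(F)\le C\kappa$.

*Proof.* Fix $i$ and put $I=[n]\setminus\{i\}$. We split
$$F=A(G_I-\bar G)+A(G_{[n]}-G_I).$$

*The contribution of the other points.* Let $\mathcal H_x$ be the Hilbert space of entire functions with norm $\|f\|_{\mathcal H_x}^2=\sum_{m\ge0}|\nabla^mf(x)|^2/m!$. The Taylor series and Cauchy–Schwarz give
$$\max_{|\delta|\le\varepsilon}|f(x+\delta)|\le e^{\varepsilon^2/2}\|f\|_{\mathcal H_x}.$$
We have $\nabla^m\Phi_\xi(x)=e^{-|\xi|^2}\Psi^{(m)}(\xi\cdot x)\,\xi^{\otimes m}$. Put $J=\max(1,|\xi|)$. Differentiating this tensor $j\le3$ times in $\xi$ along $a$ gives a tensor of norm at most
$$C(1+m)^3J^{m+3}e^{-|\xi|^2}|a|_x^j .$$
Moreover $\sum_m(1+m)^6J^{2m}/m!\le CJ^{12}e^{J^2}$, and $J^{18}e^{J^2-2|\xi|^2}$ is bounded. So $\xi\mapsto\Phi_\xi\in\mathcal H_x$ satisfies the hypothesis of Lemma C.3, uniformly in $x$. Conditioning on $x_i$, which is independent of $G_I$, we obtain
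$$A^2\,\mathbb E\max_{|\delta|\le\varepsilon}(G_I-\bar G)^2(x_i+\delta)\le\frac{CA^2}n\le\frac Cd.\tag{C.4}$$

*The contribution of the point $x_i$.* Write $\xi=\xi_I(u)$ and
$$c(x,\delta)=\mathbb E_u\big[e^{-|\xi|^2}\Psi'(\xi\cdot(x+\delta))H(u\cdot x)\big].$$
Expand $\Phi_{\xi+a_i}(x_i+\delta)$ to first order in $a_i$, and keep only the term containing $a_i\cdot x_i$. This gives
$$A(G_{[n]}-G_I)(x_i+\delta)=y_i\,\frac{|x_i|^2}d\,\frac{c(x_i,\delta)}{c_*}+\mathrm{Err},\tag{C.5}$$
where $|\mathrm{Err}|\le CA\,\mathbb E_u(|a_i|+|a_i|_{x_i}^2)$ for all $|\delta|\le\varepsilon$. The second moment of this bound is at most
$$C\,\frac nd\Big(\frac1n+\frac{d^2}{n^2}\Big)=C\kappa .$$

It remains to compare $c(x_i,\delta)$ with $c_*$. We do so in three steps.

1. By Cauchy–Schwarz, $|c(x,\delta)-c(x,0)|\le\varepsilon B_I^{1/2}q(x)$.
2. Likewise, $|\nabla_xc(x,0)|\le B_I^{1/2}q(x)+d^{-1/2}(\mathbb E_uH'(u\cdot x)^2)^{1/2}$. By (F5), conditionally on the samples in $I$, the $L^4$ norm of $c(x,0)-\mathbb E_xc(x,0)$ is at most $C(B_I+1/d)^{1/2}$.
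3. The quantity $\mathbb E_xc(x,0)=\mathbb E_u\Lambda(\xi_I(u),u)$ has mean $c_*$. By Lemma C.3 its variance is at most $C/n$.

The pair $(x_i,y_i)$ is independent of the samples in $I$. Hölder's inequality in $(x_i,y_i)$, followed by Lemma C.2, gives
$$\mathbb E\Big[y_i^2\,\frac{|x_i|^4}{d^2}\max_{|\delta|\le\varepsilon}\big(c(x_i,\delta)-c_*\big)^2\Big]\le C\Big(\mathbb EB_I+\frac1d+\frac1n\Big)\le C\kappa .$$
Also $\mathbb E[y_i^2(|x_i|^2/d-1)^2]\le C/d$. Together with (C.4) and (C.5), these bounds prove the lemma. $\square$

**Passing to finite width.** Since $\Psi$ is a Schwartz function, $\Psi(s)=\int\Psi''(\tau)\max(s-\tau,0)\,d\tau$ and $\int\Psi''=0$. With $J=\max(1,|\xi|)$, it follows that
$$\Phi_\xi(z)=Je^{-|\xi|^2}\int\Psi''(\tau)\,\sigma\Big(\frac{\xi\cdot z-\tau}J\Big)d\tau .$$
Draw $u$, a random sign $s$, and $\tau$ with density $|\Psi''|/\int|\Psi''|$, all independently. If $s=1$, let $\xi=\xi_{[n]}(u)$. If $s=-1$, let $\xi$ be $\xi_{[n-1]}(u)$ computed from a fresh data set. Put
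$$w=\frac\xi J,\qquad b=-\frac\tau J,\qquad\alpha=2sA\,Je^{-|\xi|^2}\operatorname{sign}\Psi''(\tau)\int|\Psi''| .$$
Conditionally on the data, $\mathbb E[\alpha\,\sigma(w\cdot z+b)]=F(z)$. Moreover $|w|\le1$, $\mathbb Eb^2\le C$ and $\alpha^2\le Cn/d$. By (C.1) and Lemma C.4,
$$|\theta^\circ|^2=O_{\mathbb P}\Big(\frac n{Nd}\Big),\qquad\mathcal L(f^\circ)=O_{\mathbb P}\Big(\frac n{Nd}+\kappa\Big).$$
This proves Proposition 6.3 for FT.

For SN, the conditional covariance satisfies $\|\mathbb Eww^{\mathsf T}\|\le B_{[n]}+\mathbb EB_{[n-1]}=O_{\mathbb P}(\kappa)$. By (F6), $\|W\|^2=O_{\mathbb P}(N\kappa+\log d)=o_{\mathbb P}(N/R)$. Hence $f^\circ$ belongs to SN with probability tending to one. $\square$

## Appendix D. Proofs of step 4: The exact limit and the two thresholds

### D.1. Proof of Theorem 4.1(d)

Put $\operatorname{osc}f(x)=\max_{|\delta|\le\varepsilon}|f(x+\delta)-f(x)|$. Every RF model has Gaussian mean zero. Lemma E.1 therefore gives
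$$\|f\|_2\le C\|\operatorname{osc}f\|_2,\qquad\mathsf{AR}(f)\le C(1+\|\operatorname{osc}f\|_2^2).$$
It suffices to prove that $\|\operatorname{osc}\hat f\|_2\to0$ in probability.

Draw one more sample, and let $\ell_i(\theta)$ be the adversarial loss of sample $i$. Let $\theta^+$ minimize
$$\mathcal J(\theta)=\sum_{i\le n+1}\ell_i(\theta)+\lambda N|\theta|^2,$$
and let $\theta^{(i)}$ minimize $\mathcal J-\ell_i$. Given $W$, the model $f^{(i)}$ with weights $\theta^{(i)}$ has the law of $\hat f$ and is independent of $(x_i,y_i)$. By strong convexity and the optimality of $\theta^{(i)}$,
$$\lambda N|\theta^+-\theta^{(i)}|^2\le\mathcal J(\theta^{(i)})-\mathcal J(\theta^+)\le\ell_i(\theta^{(i)}).$$
A model with weights $\theta$ is $|\theta|\|W\|$-Lipschitz. Therefore
$$\operatorname{osc}f^{(i)}(x_i)^2\le8\,\ell_i(\theta^+)+\frac{2\varepsilon^2\|W\|^2}{\lambda N}\,\ell_i(\theta^{(i)}).$$

The event $\mathcal E=\{\|W\|^2\le CN/d\}$ has probability tending to one. The quantity $m=\mathbb E[\mathbf 1_{\mathcal E}\|\operatorname{osc}\hat f\|_2^2]$ is finite, since $\lambda N|\hat\theta|^2\le\sum_iy_i^2$. Taking expectations on $\mathcal E$ and averaging over $i$ gives
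$$m\le8\,\mathbb E\Big[\frac1{n+1}\sum_i\ell_i(\theta^+)\Big]+\frac C{\lambda d}(1+m).$$
The average inside the expectation is $O_{\mathbb P}(\lambda)$, by Proposition 6.3 for $n+1$ samples. It is at most $(n+1)^{-1}\sum_iy_i^2$, which is bounded in $L^2$. Its expectation thus tends to zero. Since $\lambda d\to\infty$, we conclude that $m\to0$. $\square$

### D.2. Proof of Proposition 4.4(a)

In RF, condition on $W$. Define the clipped loss
$$\ell_M(f;x,y)=\max_{|\delta|\le\varepsilon}\big([y]_M-[f(x+\delta)]_M\big)^2 .$$
It is at most $4M^2$, and at most the unclipped loss. With probability $1-O(1/d)$ we have $\mathcal L(0)\le d$, and then $|\hat\theta|\le d^C$. The training and test balls lie in $\{|z|\le d\}$ except with exponentially small probability.

On $\{|z|\le d\}$, moving a bias into $[-d,d]$ changes the network only by an additive constant. If that constant exceeds a suitable power of $d$ in absolute value, the clipped network is identically $\pm M$. Hence the clipped networks with $|\theta|\le d^C$ are described by $O(p)$ polynomially bounded parameters, with polynomially bounded Lipschitz dependence. They have a $1/d$-net in the supremum norm of size $\exp(Cp\log d)$.

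Hoeffding's inequality and a union bound over the net give, for a fresh pair $(x,y)$,
$$\mathbb E\,\ell_M(\hat f;x,y)\le\mathbb E\,\mathcal L(\hat f)+CM^2\Big(\sqrt{\frac{p\log d}n}+\frac1d\Big).$$
For any $f$ with $|\theta|\le C_0$ that does not depend on the data, (4.1) gives $\mathbb E\,\mathcal L(\hat f)\le\mathsf{AR}(f)+\lambda(1+C_0^2p/n)$. Finally,
$$\mathsf{AR}([\hat f]_M)^{1/2}\le\big(\mathbb E_{x,y}\,\ell_M(\hat f;x,y)\big)^{1/2}+\|y-[y]_M\|_2 .$$
The last term is $O(1/M)$, and the infimum in the proposition is at most $\mathbb Ey^2$. Letting $M\to\infty$ slowly proves the claim. $\square$

### D.3. Proof of Proposition 4.4(b)

Take the RF model $f^\circ$ of Appendix C.2 with the given $\beta$. Since $N/(nd)\to\infty$, (C.3) gives $|\theta^\circ|=o_{\mathbb P}(1)$ and $\mathcal L(f^\circ)=o_{\mathbb P}(1)$. Averaging Lemma C.1 over a fresh $x$ and using (C.2), we get
$$\mathbb E_x\max_{|\delta|\le\varepsilon}\big(f^\circ(x+\delta)-\beta\cdot(x+\delta)\big)^2=O_{\mathbb P}\Big(\frac1d+\frac{nd}N\Big).$$
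The claim about the risks follows from the triangle inequality. $\square$

## Appendix E. Some useful lemmas

**Lemma E.1.** *The measure $\mu=\mathsf N(0,I_d)$ has expansion $h=\mathbb P(|\mathsf N(0,1)|\le\varepsilon)$. Every continuous $f\in L^2(\mu)$ satisfies $\operatorname{Var}(f)\le C_\varepsilon\|\operatorname{osc}f\|_2^2$.*

*Proof.* Let $\mathsf F$ be the standard normal distribution function, and suppose that $\mu(A)=\mathsf F(s)$. The Gaussian isoperimetric inequality [15] gives $\mu(A^\varepsilon)\ge\mathsf F(s+\varepsilon)$. Both $\mathsf F$ and $1-\mathsf F$ are log-concave. Hence $\mathsf F(s+\varepsilon)\ge(1+h)\mathsf F(s)$ for $s\le0$, and $1-\mathsf F(s+\varepsilon)\le(1-h)(1-\mathsf F(s))$ for $s\ge0$. This is (4.2).

Let $g$ be the positive part of $f$ minus its median. For $s>0$, the set $\{g\ge s\}$ has measure at most $1/2$, and its $\varepsilon$-neighborhood lies in $\{g+\operatorname{osc}f\ge s\}$. Integrating (4.2) over $s$ gives $\|g+\operatorname{osc}f\|_2\ge\sqrt{1+h}\,\|g\|_2$. Thus $\|g\|_2\le\|\operatorname{osc}f\|_2/(\sqrt{1+h}-1)$. The negative part is handled in the same way. $\square$

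We also used the following standard facts.

**(F1)** (Strassen [29]) If probability measures $\mu,\nu$ on $\mathbb R^d$ satisfy $\nu(A)\le\mu(A^\varepsilon)$ for all closed $A$, they have a coupling supported on pairs at distance at most $\varepsilon$.

**(F2)** (Hypercontractivity) A Hilbert-valued polynomial $P$ of degree at most $m$ in Gaussian variables satisfies $\mathbb E|P|^4\le9^m(\mathbb E|P|^2)^2$. This follows from the scalar case by the triangle inequality in $L^2$.

**(F3)** (Contraction [15, Theorem 4.12]) Let the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $\mathcal T\subset\mathbb R^n$ be bounded. For independent random signs $s_i$ and $m\in\{1,2\}$,
$$\mathbb E\sup_{\tau\in\mathcal T}\Big|\sum_is_i\varphi_i(\tau_i)\Big|^m\le2^m\,\mathbb E\sup_{\tau\in\mathcal T}\Big|\sum_is_i\tau_i\Big|^m .$$

**(F4)** (Efron–Stein) Let $G$ be a square-integrable Hilbert-valued function of independent variables, and let $G_j$ be any such function that does not depend on the $j$th variable. Then $\mathbb E|G-\mathbb EG|^2\le\sum_j\mathbb E|G-G_j|^2$.

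**(F5)** (Gaussian Poincaré inequality in $L^4$ [24]) For smooth $f$ and standard Gaussian $x$, $\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E|\nabla f|^4$.

**(F6)** (Random matrices [30, 31]) If $W$ has $N$ independent rows distributed as $w$, with $|w|\le1$, then $\mathbb E\|W\|^2\le2N\|\mathbb Eww^{\mathsf T}\|+\log d$. If $w$ is uniform on the unit sphere, then $\|W\|^2\le C(1+N/d)$ with probability tending to one. For independent standard Gaussian $x_i$, $\|\sum_{i\le n}x_ix_i^{\mathsf T}\|\le C(n+d)$ with probability tending to one.
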